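# A Short Proof of the Regret Bound of Implicit Coin-Betting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cutkosky, and Orabona (2022) gave a parameter-free online algorithm whose regret decreases when its updates are stopped by a truncated linear model. Their analysis bounds the regret of a second online learner, optimizes over constant betting fractions, and evaluates two Fenchel conjugates. We prove the same theorem, for the same algorithm and under the same assumptions, without these three steps. The proof uses one identity twice: its sum gives the cumulative gradient, and its inner product with the updated betting fraction controls the log-wealth. The argument is self-contained, has explicit constants, and extends to the closed-form and coordinate-wise variants.

## 1 Introduction

In unconstrained Online Convex Optimization, a learner plays $w_t\in\mathbb R^d$ and then suffers a convex loss $\ell_t(w_t)$, for $t=1,\dots,T$. Its performance against a competitor $u\in\mathbb R^d$ is
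$$\mathrm{Regret}_T(u)\triangleq\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$
A *parameter-free* algorithm keeps this quantity nearly linear in $\|u\|$ for all $u$ at once, with no learning rate to tune.

Such algorithms usually see a loss only through its tangent plane. Chen, Cutkosky, and Orabona (2022), henceforth CCO, showed how to use the tighter *truncated* linear models of Asi and Duchi (2019). In their main theorem, the usual term $\|g_t\|^2$ becomes $\|g_t\|^2-\|g_t-g_t^+\|^2$. Here $g_t$ is a subgradient at $w_t$, and $g_t^+$ is a subgradient of the truncated model at $w_{t+1}$. The proof takes five lemmas, a corollary, and two lemmas on conjugate functions from other papers.

We give a direct proof of this theorem. The cumulative gradient equals a multiple of the last betting fraction plus a sum of residuals. We show that *the log-wealth pays for both parts*, quadratically for the first and linearly for the second. So either the wealth is large or the cumulative gradient is small, and in both cases the regret is small.

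Section 2 discusses earlier work, Section 3 recalls the algorithm, and Section 4 explains what a proof has to overcome. Section 5 contains the theorem and its complete proof. Section 6 treats the two variants.

## 2 Related work

**Analyses of Coin-Betting.** The reduction from online learning to betting is due to Orabona and Pál (2016). Cutkosky and Orabona (2018) obtained gradient-adaptive bounds by learning the betting fraction online, comparing it with a constant fraction, and dualizing the resulting wealth bound. CCO follow this route, as does the recent optimistic bettor of Martínez-Rubio and Orabona (2026). Grand-Clément, Kwon, and Orabona (2026) take a different route to the Krichevsky–Trofimov bettor, through conic lifting.

**Truncated Models and Implicit Updates.** Jacobsen and Cutkosky (2022) obtain parameter-free implicit updates from mirror descent. Chen and Orabona (2023) extend truncated-model updates to Follow-The-Regularized-Leader. These results concern other algorithms. The only earlier proof of the CCO theorem that we know is the original one.

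**Ideas Used Here.** From CCO we take the algorithms, the regret decomposition (2), the form of the quadratic bound (7), and the logarithmic control of the movement of the fraction. All that we need is proved below. Recording each projection as a normal vector and unrolling the update is a standard device (McMahan, 2017). Reading a wealth bound as a bound on the sum of the coins is familiar from concentration by betting (Jun and Orabona, 2019). Asgari (2026) also uses the fact that only the case of small wealth needs analysis, for a different algorithm on bounded domains. Our contribution is the inequality (9), its derivation from the update, and the resulting proof.

## 3 Preliminary

All norms are Euclidean, and $\ln_+x\triangleq\ln\max(1,x)$. We assume throughout that the subgradients $g_t\in\partial\ell_t(w_t)$ satisfy $\|g_t\|\le1$.

**Truncated Linear Model.** The model of $\ell_t$ at $w_t$ is
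$$\hat\ell_t(w)\triangleq\max\{\ell_t(w_t)+\langle g_t,w-w_t\rangle,\ \inf\ell_t\}.$$
It lies between the tangent plane and $\ell_t$. Its subgradients have the form $hg_t$ with $h\in[0,1]$.

**Implicit Coin-Betting.** We write $W_t$ for the wealth and $a_{t-1}$ for the inverse step size in round $t$.

> **Algorithm 1** (CCO, Algorithm 1). Set $\beta_1=0$, $W_0=1$, $a_0=3$. For $t=1,\dots,T$:
>
> 1. Play $w_t=W_{t-1}\beta_t$ and receive $\ell_t(w_t)$ and $g_t$.
> 2. Choose $h_t\in[0,1]$ so that $g_t^+=h_tg_t\in\partial\hat\ell_t(w_{t+1})$, where $w_{t+1}=W_t\beta_{t+1}$ is given by the next lines.
> 3. Set $\mu_t=2(\|g_t\|^2-\|g_t-g_t^+\|^2)=2h_t(2-h_t)\|g_t\|^2$ and $a_t=a_{t-1}+\mu_t$.
> 4. Set $\hat\beta_{t+1}=\beta_t-(g_t^++\mu_t\beta_t)/a_{t-1}$ and $\beta_{t+1}=\hat\beta_{t+1}/\max(1,2\|\hat\beta_{t+1}\|)$.
> 5. Set $W_t=W_{t-1}\dfrac{1-\langle g_t,\beta_t\rangle}{1-(1-h_t)\langle g_t,\beta_{t+1}\rangle}$.

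Line 4 projects onto the ball of radius $1/2$, so $\|\beta_t\|\le1/2$ and $W_t>0$. Line 2 has a solution because $w_{t+1}$ is continuous in $h_t$ and equals $w_t$ at $h_t=0$: if $h_t=1$ overshoots the corner of the model, a smaller value lands on it. From line 3,
$$2h_t\|g_t\|^2\le\mu_t\le2\|g_t\|\le2.\tag{1}$$

We use the abbreviations
$$\theta\triangleq-\sum_{t=1}^Tg_t^+,\qquad S\triangleq\sum_{t=1}^T\|g_t\|\|g_t^+\|,\qquad V\triangleq\sum_{t=1}^T\big(2\|g_t\|\|g_t^+\|-\|g_t^+\|^2\big),\qquad P\triangleq1+2V.$$
Note that $S\le V\le2S$ and $\sum_t\mu_t=2V$, so $a_T=P+2$.

**Regret Decomposition.** Since $\ell_t(u)\ge\hat\ell_t(u)\ge\hat\ell_t(w_{t+1})+\langle g_t^+,u-w_{t+1}\rangle$ and $\hat\ell_t$ lies above the tangent plane,
$$\ell_t(w_t)-\ell_t(u)\le\langle g_t,w_t-w_{t+1}\rangle+\langle g_t^+,w_{t+1}-u\rangle=W_{t-1}-W_t-\langle g_t^+,u\rangle .$$
The equality is line 5 with its denominator cleared. Summing over $t$ gives
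$$\mathrm{Regret}_T(u)\le1+\|u\|\|\theta\|-W_T.\tag{2}$$

## 4 Difficulties in Analyzing the Implicit Wealth

By (2), we must compare $\|\theta\|$ with $W_T$. There are three obstacles.

First, the wealth changes by a ratio. Expanding the logarithms of its numerator and denominator separately leaves an error that does not vanish with $h_t$, which loses the benefit of truncation. We write the log-ratio as one integral over an interval of length $h_t$.

Second, $\beta_{T+1}$ is not simply $\theta/a_T$. The update is projected, and it divides by $a_{t-1}$ rather than $a_t$. We collect both discrepancies in one residual vector.

Third, the theorem has no explicit dependence on $T$, even inside the logarithms, so we cannot use $\|\theta\|\le T$. We instead let the log-wealth bound itself.

## 5 Regret of Parameter-free OCO with Truncated Linear Models

The second bound below is Theorem 1 of CCO.

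**Theorem 1.** *Let $\ell_1,\dots,\ell_T$ be convex and $\|g_t\|\le1$. For every $u\in\mathbb R^d$, Algorithm 1 satisfies*
$$\mathrm{Regret}_T(u)\le1+\|u\|\big(\sqrt{12P\Lambda}+4\Lambda\big),\qquad\Lambda\triangleq\ln_+\big(4\|u\|P^{9/2}\big).\tag{3}$$
*In particular, with an absolute implied constant,*
$$\mathrm{Regret}_T(u)\le\mathcal O\Big(1+\max\Big\{\|u\|\ln\big(\|u\|(1+S)\big),\ \|u\|\sqrt{V\ln(1+\|u\|V)}\Big\}\Big).\tag{4}$$

**Proof.** *Step 1: one identity, used twice.* Define the step, the part removed by the projection, and the residual by
$$\delta_t\triangleq\beta_{t+1}-\beta_t,\qquad n_t\triangleq a_{t-1}(\hat\beta_{t+1}-\beta_{t+1}),\qquad r_t\triangleq n_t-\mu_t\delta_t.$$
Then line 4 reads
$$-g_t^+=a_t\beta_{t+1}-a_{t-1}\beta_t+r_t.\tag{5}$$
Summing (5) gives $\theta=a_T\beta_{T+1}+\sum_tr_t$.

Now take the inner product of (5) with $\beta_{t+1}$ and use $2\langle\beta_t,\beta_{t+1}\rangle\le\|\beta_t\|^2+\|\beta_{t+1}\|^2$. With $E_t\triangleq\frac{a_t}2\|\beta_{t+1}\|^2$, this gives
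$$-\langle g_t^+,\beta_{t+1}\rangle-\frac{a_t-a_{t-1}}2\|\beta_{t+1}\|^2\ge E_t-E_{t-1}+\langle r_t,\beta_{t+1}\rangle.\tag{6}$$

*Step 2: one round of betting.* Let $x=\langle g_t,\beta_{t+1}\rangle\in[-\frac12,\frac12]$. For $s\in[0,1]$ we have $\frac{x}{1-sx}=x+\frac{sx^2}{1-sx}\le x+2sx^2$. Integrating over $s\in[1-h_t,1]$,
$$\ln\frac{1-(1-h_t)x}{1-x}\le h_tx+h_t(2-h_t)x^2\le\langle g_t^+,\beta_{t+1}\rangle+\frac{\mu_t}2\|\beta_{t+1}\|^2.$$
The logarithm is $2$-Lipschitz on $[\frac12,\infty)$, so $\ln(1-\langle g_t,\beta_t\rangle)\ge\ln(1-x)-2\|g_t\|\|\delta_t\|$. Hence
$$\ln\frac{W_t}{W_{t-1}}\ge-\langle g_t^+,\beta_{t+1}\rangle-\frac{\mu_t}2\|\beta_{t+1}\|^2-2\|g_t\|\|\delta_t\|.\tag{7}$$

*Step 3: telescoping.* Either $n_t=0$, or $\|\beta_{t+1}\|=\frac12$ and $n_t$ is a positive multiple of $\beta_{t+1}$. In both cases $\langle n_t,\beta_{t+1}\rangle=\frac12\|n_t\|$, so
$$\langle r_t,\beta_{t+1}\rangle\ge\tfrac12\|n_t\|-\tfrac12\mu_t\|\delta_t\|\ge\tfrac12\|r_t\|-\mu_t\|\delta_t\|.$$
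Combining this with (6), (7), and $a_t-a_{t-1}=\mu_t\le2\|g_t\|$,
$$\ln\frac{W_t}{W_{t-1}}\ge E_t-E_{t-1}+\tfrac12\|r_t\|-4\|g_t\|\|\delta_t\|.$$
Projection does not increase distances, so $\|\delta_t\|\le\|\hat\beta_{t+1}-\beta_t\|$. By (1) and $1-1/y\le\ln y$,
$$\|g_t\|\|\delta_t\|\le\frac{h_t\|g_t\|^2+\mu_t/2}{a_{t-1}}\le\frac{\mu_t}{a_{t-1}}\le\frac{\mu_t}{a_t-2}\le\ln\frac{a_t-2}{a_{t-1}-2}.\tag{8}$$
The right side sums to $\ln P$, and $E_0=0$. Therefore
$$\boxed{\,L\triangleq\ln\big(P^4W_T\big)\ \ge\ \frac{a_T}2\|\beta_{T+1}\|^2+\frac12\sum_{t=1}^T\|r_t\|\,}\tag{9}$$
This bounds both parts of $\theta$. Since $a_T\le3P$,
$$\|\theta\|\le a_T\|\beta_{T+1}\|+\sum_{t=1}^T\|r_t\|\le\sqrt{6PL}+2L.\tag{10}$$

*Step 4: the regret.* If $W_T>\|u\|\|\theta\|$, the regret is at most $1$ by (2). Otherwise, because $\sqrt{2L}$ and $L$ are both at most $e^{L/2}$, (10) gives
$$e^L=P^4W_T\le P^4\|u\|\|\theta\|\le4\|u\|P^{9/2}e^{L/2}.$$
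Thus $L\le2\Lambda$, and (2) and (10) yield (3).

*From (3) to (4).* This last step only rewrites the logarithm. Let $U=\|u\|$. If $U\le8P^{-3/4}$, then $U\le U\sqrt P\le8P^{-1/4}$ and $\Lambda=\mathcal O(1+\ln P)$, so the bound (3) is $\mathcal O(1)$.

Otherwise $z\triangleq U(1+S)\ge UP/4>2P^{1/4}$. Then $z>2$, $U\le z$, and $P\le z^4$, so $\Lambda=\mathcal O(\ln z)$. Hence $U\Lambda=\mathcal O(U\ln z)$, and the same holds for $U\sqrt{P\Lambda}$ when $V\le1$. When $V>1$, we have $P\le3V$ and $z\le2UV\le(1+UV)^2$, so $P\Lambda=\mathcal O(V\ln(1+UV))$. ∎

**The Additive Constant.** CCO leave the additive constant out of their displayed bound, although their reduction contains the initial wealth, as (2) does. It cannot be dropped: the losses $\ell_1(w)=|w-1|$ and $\ell_2(w)=|w|$ give $w_2=1/3$ and $\mathrm{Regret}_2(0)=1/3$.

**Comparison with the Original Proof.** CCO prove a regret bound for gradient descent on strongly convex losses with lagged step sizes. They specialize it to their quadratic surrogates and then minimize the sum of the surrogates in two cases. Here this work is done by (5) and the equality $\langle n_t,\beta_{t+1}\rangle=\frac12\|n_t\|$, and no competing fraction is ever chosen.

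Their one-round inequality is stated at $\beta_t$ and proved separately for each sign of $\langle g_t,\beta_t\rangle$, by a monotonicity argument and a Taylor expansion. Here it is one integral, and stating it at $\beta_{t+1}$ makes it match (6) exactly. Step 4 replaces the two imported lemmas on conjugates.

**Comparison of the Wealth Bounds.** The shorter argument also recovers their intermediate result. For $\|b\|\le\frac12$, the formula for $\theta$ gives $\langle\theta,b\rangle-\frac{a_T}2\|b\|^2\le E_T+\frac12\sum_t\|r_t\|\le L$. Hence
$$\ln W_T\ge\max_{\|b\|\le1/2}\big(\langle\theta,b\rangle-V\|b\|^2\big)-\tfrac38-4\ln P.$$
CCO obtain this with the penalty $\frac32+7.25\ln(1+2S)$. Ours is smaller, because $P\le(1+2S)^2$ and $P\le2(1+2S)$ imply $P^4\le2(1+2S)^7$.

## 6 Variants with Closed-form and Coordinate-wise Updates

To compute $h_t$ in closed form, CCO replace the projection by a shrinking step near the boundary of the ball.

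> **Algorithm 2** (CCO, Algorithm 2). Run Algorithm 1 with $a_0=18$ and $a_t=a_{t-1}+m_t$, keeping the definition of $\mu_t$ and replacing line 4 as follows.
>
> - *Regular round*, if $\|\beta_t\|<3/8$: set $m_t=\mu_t$ and $\beta_{t+1}=\beta_t-(g_t^++m_t\beta_t)/a_{t-1}$.
> - *Shrinking round*, otherwise: set $m_t=18\|g_t^+\|$ and $\beta_{t+1}=\beta_t-m_t\beta_t/a_{t-1}$.

**Theorem 2.** *Under the assumptions of Theorem 1, Algorithm 2 satisfies, for every $u\in\mathbb R^d$,*
$$\mathrm{Regret}_T(u)\le1+\|u\|\big(9\sqrt{P\Lambda'}+22\Lambda'\big),\qquad\Lambda'\triangleq\ln_+\big(16\|u\|P^{113}\big).$$
*In particular, it satisfies (4).*

The idea is that a shrinking round discards the vector $-g_t^+$, which then plays the role of $n_t$. The proof is in Appendix A.

**Coordinate-wise Updates.** Algorithm 3 of CCO runs a one-dimensional copy of Algorithm 2 in each coordinate, with a common $h_t$, assuming $|g_{t,i}|\le1$. The inner products in the derivation of (2) split over coordinates, so its regret is at most $\sum_i(1+|u_i||\theta_i|-W_{T,i})$. Our proofs bound the right side of (2) for arbitrary $h_t\in[0,1]$. Applying Theorem 2's bound to each summand gives their coordinate-wise guarantee.

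## 7 Conclusion

The regret bound of implicit coin-betting follows from one rearrangement of the update, one integral, and one telescoping sum. The central fact is that whatever the projection removes from the betting fraction reappears as log-wealth. The same accounting covers the shrinking step of the closed-form variant.

## Appendix A Proof of Theorem 2

We keep the definitions of $\delta_t$ and $E_t$.

*Size of the steps.* A regular round has $\|\delta_t\|\le(1+\frac34)/18<\frac18$. A shrinking round multiplies $\beta_t$ by a number in $[0,1]$. So $\|\beta_t\|\le\frac12$ for all $t$, and (2) and (7) still hold.

Since $\mu_t\le4\|g_t^+\|$, every round has $\mu_t\le m_t\le18\|g_t\|$. It also has $\|g_t\|\|\delta_t\|\le\frac92\mu_t/a_{t-1}$. In a regular round this follows from the first two inequalities of (8). In a shrinking round it follows from $\|\delta_t\|\le9h_t\|g_t\|/a_{t-1}$ and (1). As $a_{t-1}\ge3+\sum_{i<t}\mu_i$, the last two inequalities of (8), applied to these smaller denominators, give
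$$\sum_{t=1}^T\|g_t\|\|\delta_t\|\le\tfrac92\ln P.$$

*The residual.* Let $n_t=0$ in regular rounds and $n_t=-g_t^+$ in shrinking rounds. Then (5), and hence (6), holds with $r_t=n_t-m_t\delta_t$. Writing $y=\|\beta_{t+1}\|$, we claim that
$$\frac{m_t-\mu_t}2y^2+\langle n_t,\beta_{t+1}\rangle\ge\tfrac12\|n_t\|-\tfrac14m_t\|\delta_t\|.\tag{11}$$
In a regular round, the left side is zero and the right side is nonpositive. In a shrinking round, $m_t=18\|n_t\|$ and $\mu_t\le4\|n_t\|$, so the left side is at least $\|n_t\|(7y^2-y)$. The tangent to this parabola at $\frac38$, together with $y\ge\frac38-\|\delta_t\|$, gives
$$7y^2-y\ge\tfrac{39}{64}+\tfrac{17}4\big(y-\tfrac38\big)\ge\tfrac12-\tfrac{17}4\|\delta_t\|,$$
which proves (11).

*Telescoping.* Let $\rho_t\triangleq\|n_t\|+m_t\|\delta_t\|\ge\|r_t\|$. By (6), (7), (11), and $\langle\delta_t,\beta_{t+1}\rangle\le\frac12\|\delta_t\|$,
$$\ln\frac{W_t}{W_{t-1}}\ge E_t-E_{t-1}+\tfrac12\rho_t-\big(\tfrac54m_t+2\|g_t\|\big)\|\delta_t\|\ge E_t-E_{t-1}+\tfrac12\rho_t-25\|g_t\|\|\delta_t\|.$$
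Summing gives $L\triangleq\ln(P^{112.5}W_T)\ge E_T+\frac12\sum_t\rho_t$. This also controls the growth of $a_t$ in the shrinking rounds:
$$a_T\le18+2V+18\sum_{t=1}^T\|n_t\|\le18P+36L.$$
Hence $\|\theta\|\le\sqrt{2a_TL}+2L\le6\sqrt{PL}+11L$.

*The regret.* As in Step 4, either the right side of (2) is at most $1$, or $e^L\le16\|u\|P^{113}e^{L/2}$. In the second case $L\le2\Lambda'$, and (2) gives the stated bound. The passage from (3) to (4) applies unchanged to $\Lambda'$. ∎
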